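# A Short Proof of the Uniform Convergence Bound for Learning Predictive Structures from Multiple Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question in multi-task learning is how much data it takes to select a hypothesis space shared by several prediction problems. Ando and Zhang answered it with an entropy integral bound in which the entropy of the shared parameter is divided by the number of problems. Their proof relies on McDiarmid's inequality, Rademacher symmetrization, and Dudley's theorem. This paper proves the full statement from Hoeffding's lemma for a single bounded random variable. We regard each training example as a random choice among four independent candidates, and estimate the largest generalization gap conditionally on the event that the bound fails. One chaining sum then yields both the complexity term and the confidence term, with no separate concentration argument.

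## 1 Introduction

When several prediction problems are learned together, a structure common to all of them can be estimated from their pooled data. Baxter [3] studied this effect using covering numbers. The main theorem of Ando and Zhang [2, Theorem 4.1] quantifies it by an entropy integral. With $m$ problems, the entropy of the shared parameter enters the generalization bound with weight $1/m$.

The proof in [2] treats the mean and the fluctuations of the largest generalization gap separately. The mean is reduced to a Rademacher average by symmetrization, and this average is bounded by Dudley's theorem [6, 13], applied to a product of covers. The fluctuations are controlled by McDiarmid's martingale inequality [11]. This is the simplest earlier proof that we know of, and the same division of labor appears in recent work on uniform convergence, for example [1]. The later multi-task analysis in [10] uses a chain rule for Gaussian averages and bounds the gap by a different quantity.

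It is also known that chaining can produce a tail bound by itself. Ledoux and Talagrand [9, Section 11.1] do so by integrating the supremum over an arbitrary event, and Dirksen [5] by estimating all of its moments. These results do not directly give the theorem of [2]. Symmetrization is still needed to bring in empirical covering numbers, and both steps enlarge the confidence term by a constant factor. The theorem allows an arbitrary universal constant in the complexity term, but the coefficient of its confidence term is exactly one.

Our observation is that this loss can be avoided at no cost in length. We hide each example among four candidates and shrink the scale by a factor of twenty at each chaining step. The confidence term then comes out of a geometric series with coefficient below one. No concentration inequality for the supremum is needed, and no Rademacher process is introduced.

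The individual devices are not ours. Conditioning on an event is taken from [9], and the product cover from [2, 3]. Catoni [4] used several ghost examples per observation to improve constants. The array from which we select the sample is that of Haghifam et al. [7], who extended the two-candidate construction of Steinke and Zakynthinou [12]. What we add is the combination that makes a single estimate prove the whole theorem.

Section 2 describes the learning problem. Section 3 states the theorem and explains the argument, and Section 4 compares it with the original one. The complete proof is in Appendix A.

## 2 The Structural Learning Problem

There are $m$ prediction problems. Problem $\ell$ has a distribution $D_\ell$ on $\mathcal X\times\mathcal Y$ and a sample $S_\ell=\{(\mathbf X_i^\ell,Y_i^\ell)\}_{i=1}^n$ drawn from it. All $mn$ examples are independent, and $S$ denotes the whole collection. For a loss function $L$, the true and empirical risks of a predictor $f$ on problem $\ell$ are

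$$R_\ell(f)=\mathbf E_{(\mathbf X,Y)\sim D_\ell}L(f(\mathbf X),Y),\qquad \hat R_\ell(f,S_\ell)=\frac1n\sum_{i=1}^n L(f(\mathbf X_i^\ell),Y_i^\ell).$$

We are given nonempty spaces $\mathcal H_\theta$ of real-valued predictors, indexed by a structural parameter $\theta\in\Gamma$. The learner chooses one $\theta$ for all problems and one predictor from $\mathcal H_\theta$ for each problem. Its output therefore lies in $\mathcal F=\bigcup_{\theta\in\Gamma}\mathcal H_\theta^m$, and its average generalization gap is at most

$$Q(S)=\sup_{f=(f_1,\dots,f_m)\in\mathcal F}\ \frac1m\sum_{\ell=1}^m\Big(R_\ell(f_\ell)-\hat R_\ell(f_\ell,S_\ell)\Big).$$

As is implicit in [2], the losses and the suprema over $\mathcal F$ are taken to be measurable.

## 3 Analysis of Structural Learning

The bound involves two covering numbers, one for the individual hypothesis spaces and one for the parameter set. Either may be infinite.

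**Definition 3.1** *The number $\mathcal N_2(\epsilon,\mathcal H_\theta,n)$ is the least $N$ with the following property. On any $n$ examples, there are $N$ centers such that every $f\in\mathcal H_\theta$ is within $\epsilon$ of one of them in root mean square distance.*

Our proof works whether or not the centers are required to lie in $\mathcal H_\theta$.

**Definition 3.2** *Let*

$$d_\infty(\theta',\theta)=\sup_{f\in\mathcal H_\theta}\ \inf_{g\in\mathcal H_{\theta'}}\ \sup_{\mathbf x}|f(\mathbf x)-g(\mathbf x)|.$$

*The number $\mathcal N(\epsilon,\Gamma,d_\infty)$ is the least size of a subset of $\Gamma$ that contains, for each $\theta\in\Gamma$, some $\theta'$ with $d_\infty(\theta',\theta)\le\epsilon$. The joint entropy is*

$$\ln\mathcal N(\epsilon)=\sup_\theta\ln\mathcal N_2(\epsilon,\mathcal H_\theta,n)+\frac1m\ln\mathcal N(\epsilon,\Gamma,d_\infty).$$

The following is Theorem 4.1 of [2], with an explicit value for its universal constant.

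**Theorem 3.1** *Suppose that for all $f,g\in\bigcup_\theta\mathcal H_\theta$ and all examples $(\mathbf x,y)$, $(\mathbf x',y')$,*

$$|L(f(\mathbf x),y)-L(g(\mathbf x),y)|\le\gamma|f(\mathbf x)-g(\mathbf x)|,\qquad |L(f(\mathbf x),y)-L(f(\mathbf x'),y')|\le M.$$

*Let $C=800$ and $\eta\in(0,1]$. With probability at least $1-\eta$, every $\theta\in\Gamma$ and all $f_1,\dots,f_m\in\mathcal H_\theta$ satisfy*

$$\frac1m\sum_{\ell=1}^mR_\ell(f_\ell)\le\frac1m\sum_{\ell=1}^m\hat R_\ell(f_\ell,S_\ell)+\gamma C\inf_{\epsilon_0\ge0}\left[\epsilon_0+\int_{\epsilon_0}^\infty\sqrt{\frac{\ln\mathcal N(\epsilon)}n}\,d\epsilon\right]+M\sqrt{\frac{\ln(1/\eta)}{mn}}.$$

The value $\eta=0$, also allowed in [2], gives an empty assertion.

We prove the theorem through an estimate of a conditional mean. Put

$$\phi(\epsilon)=\min\left\{1,\sqrt{\frac{\ln\mathcal N(\epsilon)}{n}}\right\},\qquad I=\int_0^\infty\phi(\epsilon)\,d\epsilon,\qquad G(s)=800\,\gamma I+M\sqrt{\frac{\ln s}{mn}}\quad(s\ge1).$$

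Splitting the integral at $\epsilon_0$ shows that $I$ is at most the infimum in the theorem. Appendix A shows that every event $B$ of positive probability that is determined by $S$ satisfies

$$\mathbf E[\,Q(S)\mid B\,]\le G\big(1/\mathbf{Pr}(B)\big).\tag{1}$$

The theorem follows by taking $B$ to be the event that the bound fails.

The idea behind (1) is that conditioning on an event of probability $p$ costs no more than multiplying the number of competing predictors by $1/p$. At each scale of a chaining argument, it therefore adds $\ln(1/p)$ to the entropy. The entropies sum to the complexity term. The added terms, weighted by the radii $M,M/20,M/20^2,\dots$, sum to the confidence term.

## 4 Discussions

Figure 1 compares the two proofs. Both count a product of covers, and both involve chaining, which [2] imports through Dudley's theorem and we carry out in full. The saving is that the concentration half of the original argument disappears, while symmetrization reduces to computing the mean of four numbers.

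| | proof in [2] | present proof |
|---|---|---|
| removing the true risk | symmetrization theorem | the identity (3) |
| complexity term | Dudley's theorem | the sum (6) |
| confidence term | bounded differences and McDiarmid's inequality | the same sum (6) |
| truncation at $\epsilon_0$ | a truncated variant of Dudley's theorem | the minimum in Lemma A.2 |
| results quoted | the three above | Hoeffding's lemma, with its proof |

Figure 1: Ingredients of the two proofs

The numbers four and twenty have a simple origin. With $c$ candidates per example and ratio $q$ between scales, the coefficient of the confidence term is

$$\frac{c}{c-1}\cdot\frac{q}{q-1}\cdot\frac1{\sqrt2}.$$

The usual ghost sample corresponds to $c=2$, for which this exceeds one. Four is the least $c$ for which it can be below one, and $q=20$ then suffices.

The simplification has a price in constants that the theorem does not track. The value $C=800$ is crude. Also, the sharp form of McDiarmid's inequality would improve the stated confidence coefficient from $1$ to $1/\sqrt2$. Our method approaches that value as $c$ and $q$ grow, but only by increasing $C$.

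## A Proof of Theorem 3.1

For every $\ell\le m$ and $i\le n$, draw four examples $Z^\ell_{i,1},\dots,Z^\ell_{i,4}$ from $D_\ell$ and a uniform index $U_i^\ell\in\{1,2,3,4\}$, all independently. Let the $i$-th example of $S_\ell$ be the candidate with index $U_i^\ell$. Then $S$ has the required distribution. Given $S$ and $U$, the unselected candidates are fresh draws from their distributions.

A *table* is a real array $a=(a^\ell_{i,j})$ indexed like $Z$. Define

$$\Delta(a)=\frac1{mn}\sum_{\ell,i}\Big(\frac14\sum_{j=1}^4a^\ell_{i,j}-a^\ell_{i,U_i^\ell}\Big),\qquad \|a\|^2=\frac1{mn}\sum_{\ell,i}\max_{j,j'}\big(a^\ell_{i,j}-a^\ell_{i,j'}\big)^2.$$

The map $\Delta$ is linear, and the Cauchy–Schwarz inequality gives

$$|\Delta(a)|\le\|a\|.\tag{2}$$

For $f\in\mathcal F$, let $a(f)$ be the table whose $(\ell,i,j)$ entry is the loss of $f_\ell$ on $Z^\ell_{i,j}$. Put

$$T=\{a(f):f\in\mathcal F\},\qquad W=\sup_{a\in T}\Delta(a).$$

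By assumption, $\|a\|\le M$ for all $a\in T$.

Now hold $S$ fixed and integrate over $U$ and the unselected candidates. One of each four candidates is a training example and the other three are fresh, so for every $f\in\mathcal F$,

$$\mathbf E[\Delta(a(f))\mid S]=\frac1m\sum_{\ell=1}^m\Big(\frac14\hat R_\ell(f_\ell,S_\ell)+\frac34R_\ell(f_\ell)-\hat R_\ell(f_\ell,S_\ell)\Big).\tag{3}$$

The right side is $3/4$ of the average gap of $f$. Since $\Delta(a(f))\le W$, it follows that

$$Q(S)\le\tfrac43\,\mathbf E[W\mid S].\tag{4}$$

In the two lemmas below, $Z$ is fixed and only $U$ is random.

**Lemma A.1** *For every $\epsilon>0$, there is a subset $T'\subseteq T$ with $|T'|\le\mathcal N(\epsilon)^{4m}$ such that each $a\in T$ satisfies $\|a-a'\|\le20\gamma\epsilon$ for some $a'\in T'$.*

*Proof of Lemma A.1.* If $\mathcal N(\epsilon)=\infty$, take $T'=T$. Otherwise fix a smallest $\epsilon$-cover of $\Gamma$. For each $\theta'$ in it and each pair $(\ell,j)$, fix a smallest $\epsilon$-cover of $\mathcal H_{\theta'}$ on the $n$ examples $Z^\ell_{1,j},\dots,Z^\ell_{n,j}$.

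Given $f\in\mathcal F$, choose $\theta'$ in the cover of $\Gamma$ and $g_1,\dots,g_m\in\mathcal H_{\theta'}$ with $\sup_{\mathbf x}|f_\ell(\mathbf x)-g_\ell(\mathbf x)|\le2\epsilon$. (The factor $2$ allows for an unattained infimum in $d_\infty$.) For each $(\ell,j)$, choose a center within $\epsilon$ of $g_\ell$ in the corresponding cover. Label $f$ by $\theta'$ and these $4m$ centers. The number of labels is at most

$$\mathcal N(\epsilon,\Gamma,d_\infty)\,\sup_\theta\mathcal N_2(\epsilon,\mathcal H_\theta,n)^{4m}\le\mathcal N(\epsilon)^{4m}.$$

If $f$ and $f'$ have the same label, then on each block $(\ell,j)$ the predictors $f_\ell$ and $f'_\ell$ are within $3\epsilon$ of a common center. Hence $v=a(f)-a(f')$ satisfies $\frac1n\sum_i(v^\ell_{i,j})^2\le(6\gamma\epsilon)^2$ for each $(\ell,j)$. As $(s-t)^2\le2s^2+2t^2$,

$$\|v\|^2\le\frac2{mn}\sum_{\ell,i,j}(v^\ell_{i,j})^2\le8(6\gamma\epsilon)^2\le(20\gamma\epsilon)^2.$$

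Form $T'$ by keeping one table $a(f)$ for each label that occurs. ∎

**Lemma A.2** *Let $V$ be a nonempty, possibly infinite, set of tables with $\|v\|\le r$ for all $v\in V$. If $B$ is an event determined by $U$ with probability $p>0$, then*

$$\mathbf E_U\Big[\sup_{v\in V}\Delta(v)\,\Big|\,B\Big]\le r\min\left\{1,\sqrt{\frac{\ln(|V|/p)}{2mn}}\right\}.$$

*Proof of Lemma A.2.* The bound $r$ follows from (2), so assume that $V$ is finite.

Hoeffding's lemma [8] states that a mean-zero variable $\xi$ with values in an interval of length $w$ satisfies $\ln\mathbf Ee^{\lambda\xi}\le\lambda^2w^2/8$. Indeed, the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a distribution on that interval, and so is at most $w^2/4$.

Apply this to the $mn$ independent terms of $\Delta(v)$. Together with Jensen's inequality, it gives for every $\lambda>0$

$$\exp\Big(\lambda\,\mathbf E_U\big[\max_{v\in V}\Delta(v)\,\big|\,B\big]\Big)\le\frac1p\sum_{v\in V}\mathbf E_Ue^{\lambda\Delta(v)}\le\frac{|V|}p\exp\Big(\frac{\lambda^2r^2}{8mn}\Big).$$

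Take logarithms, divide by $\lambda$, and take the infimum over $\lambda$. ∎

To finish the proof, we may assume that $\gamma I<\infty$, with the convention $0\cdot\infty=0$. Let $B$ be an event of positive probability determined by $S$. Fix a value of $Z$ for which $p=p(Z)=\mathbf{Pr}(B\mid Z)$ is positive. We claim that

$$\mathbf E_U[W\mid B]\le\tfrac34\,G(1/p).\tag{5}$$

If $M=0$, or if $\gamma=0$ so that $T$ is a single table, this follows from Lemma A.2 with $V=T$ and $r=M$.

Otherwise let $r_k=20^{-k}M$ and $\epsilon_k=r_k/(20\gamma)$. Put $T_0=\{0\}$, and for $k\ge1$ let $T_k\subseteq T$ be given by Lemma A.1 at scale $\epsilon_k$. For every $k\ge0$, each $a\in T$ has an approximation $\pi_k(a)\in T_k$ with $\|a-\pi_k(a)\|\le r_k$. For $k\ge1$, set $V_k=\{a-\pi_{k-1}(a):a\in T_k\}$. Linearity and (2) give

$$W\le r_k+\sup_{T_k}\Delta,\qquad \sup_{T_k}\Delta\le\sup_{T_{k-1}}\Delta+\sup_{V_k}\Delta.$$

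The set $V_k$ has at most $\mathcal N(\epsilon_k)^{4m}$ elements, each satisfying $\|v\|\le r_{k-1}$. Iterate the second inequality down to $T_0$, apply Lemma A.2 to each $V_k$, and let the depth tend to infinity. Using $\sqrt{s+t}\le\sqrt s+\sqrt t$, we obtain

$$\mathbf E_U[W\mid B]\le\sum_{k\ge1}r_{k-1}\left(\sqrt2\,\phi(\epsilon_k)+\sqrt{\frac{\ln(1/p)}{2mn}}\right).\tag{6}$$

Here $\sum_{k\ge1}r_{k-1}=\frac{20}{19}M$. Moreover, $r_{k-1}=400\gamma\cdot\frac{20}{19}(\epsilon_k-\epsilon_{k+1})$ and $\phi$ is nonincreasing, so $\sum_{k\ge1}r_{k-1}\phi(\epsilon_k)\le\frac{20}{19}\cdot400\gamma I$. The right side of (6) is therefore at most $\frac{20}{19\sqrt2}\,G(1/p)$. Since $80^2<2\cdot57^2$, we have $\frac{20}{19\sqrt2}<\frac34$, which proves (5).

It remains to average over $Z$. The covers do not appear in (5), so they need not be chosen measurably. The function $G$ is nondecreasing and concave on $[1,\infty)$, and

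$$\mathbf E[1/p(Z)\mid B]=\frac{\mathbf{Pr}(p(Z)>0)}{\mathbf{Pr}(B)}\le\frac1{\mathbf{Pr}(B)}.$$

Because $B$ is determined by $S$, combining (4), (5), and Jensen's inequality yields

$$\mathbf E[Q(S)\mid B]\le\tfrac43\,\mathbf E[W\mid B]\le\mathbf E\big[G(1/p(Z))\,\big|\,B\big]\le G\big(1/\mathbf{Pr}(B)\big).$$

This is (1). Finally, take $B=\{Q(S)>G(1/\eta)\}$. If $\mathbf{Pr}(B)>\eta$, then (1) would give

$$G(1/\eta)<\mathbf E[Q(S)\mid B]\le G(1/\eta),$$

a contradiction. Thus $Q(S)\le G(1/\eta)$ with probability at least $1-\eta$. Since $I$ is at most the infimum in Theorem 3.1, the theorem follows. ∎
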